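# Approximate Truth from Bounded, Dependent Data

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks what kind of data allow a scientist to answer every first-order question, approximately, after a bounded number of observations. The language has no function symbols, and the observed individuals come from independent runs of an unknown stationary, reversible Markov chain. We show that a single oracle machine succeeds whenever the dependence between successive individuals is explained by nested categories of bounded depth. For chains whose strength of dependence takes boundedly many orders of magnitude, we show that this condition is also necessary, even for noncomputable scientists.

### 1.1 Bounded inquiry

In the probabilistic paradigm of [Osherson *et al.*, 1994], a scientist knows a theory $T$, examines independently sampled individuals, and must converge to the truth value of a sentence $\theta$. Corollary (45) of that work shows that this is possible just in case $\theta$ is equivalent over $T$ to a Boolean combination of existential sentences.

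Its Section 10 lists ways in which the paradigm misrepresents language acquisition. Three of them concern us here. Children attain theories that are only approximately true. They do so from a limited amount of data. And their data are not independent. We make all three changes together, and ask which forms of dependence leave every question answerable.

### 1.2 Taxonomies

Suppose that individuals fall into categories, these into subcategories, and so on. A conversation may linger in one category, so that its members tend to follow one another. If the category has probability $q$, such lingering can make a pair of its members about $1/q$ times as frequent as chance predicts. We call a class of chains *taxonomic* if nearly all of their dependence can be explained in this way, using boundedly many levels.

On a taxonomic class, corroboration implies approximate truth. Any theory that is far from true is refuted, with high probability, by a sample whose size depends on neither the structure nor the particular chain (Proposition (6)). The scientist need not know the categories, and the language need not express them.

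The nesting of the categories matters. Under the restriction on orders of magnitude mentioned above, every non-taxonomic class admits a question, posed with two $\exists\forall$ sentences, that defeats all scientists (Proposition (9)). Two cross-cutting classifications can already have this effect.

### 1.3 Earlier work

The proposal to call a sentence approximately true when it holds in a nearby structure is due to [Osherson *et al.*, 1989], where probably approximately correct truth detection is obtained for a wide class of sentences. We measure nearness as in the theory of property testing, which supplies the closest results.

For independent, uniform sampling, every hereditary property is testable. This was shown for graphs by [Alon & Shapira, 2008], for hypergraphs by [Rödl & Schacht, 2009], and for directed, colored hypergraphs by [Austin & Tao, 2010]. A quantitative analysis appears in [Carenini *et al.*, 2026]. For independent sampling from an unknown distribution, in the model of [Goldreich, 2019], the testable graph properties are the hereditary, extendable ones [Gishboliner & Shapira, 2019]. The simplest case of Proposition (6) extends the positive half of that theorem to all arities.

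A separate literature treats graphs of bounded degree, with a somewhat different distance. Its central condition is hyperfiniteness: deleting few edges leaves components of bounded size [Czumaj *et al.*, 2009; Newman & Sohler, 2013; Fichtenberger *et al.*, 2019]. Taxonomic classes include both independent sampling and walks on hyperfinite graphs of bounded degree. Corollary (11) locates the exact boundary for regular graphs of every degree. For approximation algorithms, another condition spanning dense and sparse structures is given by [Romero *et al.*, 2021]. Borrowed proof techniques are credited where they are used.

### 1.4 Scope of the paper

Section 2 defines the paradigm. Section 3 presents the positive results and Section 4 the converse. Section 5 records limitations. All proofs are in the appendix.

## 2 Ontology and basic concepts

### 2.1 Language, structures, diagrams

A language $\mathcal L$ has identity and finitely many relation symbols and constants. All structures have the same countably infinite domain $\mathbf D$, and $mod(T)$ is the class of those satisfying $T$. Theories are arbitrary sets of sentences.

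Given a structure $\mathcal S$ and a family $x=(x_i)_{i\in I}$ of individuals, the *diagram* $\mathcal S(x)$ is the set of atomic and negated atomic formulas that hold when each variable $v_i$ denotes $x_i$. A finite diagram *refutes* $T$ just in case it is realized in no member of $mod(T)$.

### 2.2 Sources

(1) DEFINITION: A *source* is a symmetric probability distribution $\mu$ on $\mathbf D\times\mathbf D$. Its marginal is denoted $\pi$, and its transition kernel is $p(x,y)=\mu(x,y)/\pi(x)$. Form an infinite array whose rows are independent Markov chains with initial law $\pi$ and kernel $p$. The *sample* $X^n$ consists of the first $n$ entries of the first $n$ rows.

Each row may be conceived as one conversation. The source $\mu=P\otimes P$ gives independent sampling from $P$. We do not require $\pi$ to be positive everywhere.

### 2.3 Approximate truth

(2) DEFINITION: Let source $\mu$ be given. Theory $T$ is *$(k,\varepsilon)$-true* in $\mathcal S$ just in case some $\mathcal U\in mod(T)$ satisfies
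$$\Pr[\mathcal S(X^k)\ne\mathcal U(X^k)]\le\varepsilon .$$

The two structures are compared on the same individuals, and $\mathcal U$ must satisfy $T$ exactly. For independent sampling, with $k$ at least the largest arity, the displayed probability is the usual weighted edit distance up to constant factors.

### 2.4 Success criterion

A *scientist* is a function from finite diagrams to sentences. A set $\Theta$ of sentences *covers* $T$ just in case every member of $mod(T)$ satisfies some member of $\Theta$. Thus $\{\theta,\neg\theta\}$ covers every theory.

(3) DEFINITION: Let class $\mathbf M$ of sources be given. Scientist $\Psi$ *approximately $\Theta$-solves* $mod(T)$ *on* $\mathbf M$ just in case for all $k$ and $\varepsilon>0$ there is $n_0$ with the following property. For every $\mu\in\mathbf M$ and $\mathcal S\in mod(T)$, with probability at least $1-\varepsilon$, each conjecture $\theta=\Psi(\mathcal S(X^n))$ with $n\ge n_0$ is such that:

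(a) $\theta\in\Theta$, and

(b) $T\cup\{\theta\}$ is $(k,\varepsilon)$-true in $\mathcal S$.

Note that $n_0$ is fixed before Nature chooses the structure and the source.

## 3 Solvability on taxonomic sources

### 3.1 Definitions

A *taxonomy of depth $h$* is a sequence $\mathcal P_0,\dots,\mathcal P_h$ of partitions of $\mathbf D$, each refining its predecessor, where $\mathcal P_0=\{\mathbf D\}$ and $\mathcal P_h$ consists of singletons. The smallest class containing both $x$ and $y$ is denoted $x\wedge y$. The *scale* of a pair with $\mu(x,y)>0$ is
$$sc(x,y)=\frac{\pi(x)\pi(y)}{\mu(x,y)}.$$

(4) DEFINITION: A taxonomy *$K$-explains* $(x,y)$ just in case $\pi(x\wedge y)\le K\,sc(x,y)$. Class $\mathbf M$ is *taxonomic* just in case for every $\varepsilon>0$ there is an integer $K$ such that each $\mu\in\mathbf M$ has a taxonomy of depth $K$ that $K$-explains all pairs outside a set of $\mu$-measure at most $\varepsilon$.

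Both quantities are familiar in linguistics. The number $-\log sc(x,y)$ is pointwise mutual information [Church & Hanks, 1990], and $-\log\pi(x\wedge y)$ is the taxonomic similarity of [Resnik, 1995]. The definition asks that the first rarely exceed the second by more than a constant.

(5) EXAMPLE: The following classes are taxonomic.

(a) All sources $P\otimes P$.

(b) For fixed $h$, all sources that proceed as follows, relative to some taxonomy of depth $h$. At each step a level $j$ is drawn from a fixed distribution. The next individual is drawn from $\pi$ conditioned on the $\mathcal P_j$-class of the present one.

(c) All sources supported on the edges of a finite planar graph, with arbitrary weights and degrees.

### 3.2 Principal theorem

(6) PROPOSITION: Suppose that $\mathbf M$ is taxonomic. Then for every language, theory $T$, integer $k$ and $\varepsilon>0$ there is $n$ such that for all $\mu\in\mathbf M$ and all structures $\mathcal S$, either

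(a) $T$ is $(k,\varepsilon)$-true in $\mathcal S$, or

(b) $\mathcal S(X^n)$ refutes $T$ with probability at least $1-\varepsilon$.

It follows that conjecturing the first hypothesis not known to be refuted is a universal method.

(7) PROPOSITION: Let $\Theta$ be a recursively enumerable set of sentences. There is an oracle machine $M$ such that for every $T$ covered by $\Theta$ and every taxonomic $\mathbf M$, $M^T$ approximately $\Theta$-solves $mod(T)$ on $\mathbf M$.

### 3.3 Comparison with exact solvability

Under independent sampling, exact truth can be detected in the limit only for Boolean combinations of existential sentences, modulo $T$. By (5)a and (7), approximate truth can be detected for every sentence, with a bound on the data.

For some questions this is unremarkable. A linear order is close both to one with a least point and to one without. But a single $\exists\forall$ sentence can say that some individual, perhaps never observed, codes a proper 3-coloring of a graph. Such a sentence can be far from true, and it has infinitely many minimal refutations. Proposition (6) says that for any theory, short and probable refutations exist unless the theory is nearly true.

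## 4 The need for a taxonomy

(8) DEFINITION: Class $\mathbf M$ is *graded* just in case there is $g$ such that for each $\mu\in\mathbf M$, the scales of pairs of distinct individuals lie in at most $g$ intervals of the form $[a,2a]$.

The intervals may depend on $\mu$ and may be arbitrarily far apart. Independent sources form a graded class. So do simple random walks on regular graphs, and on graphs with a bounded number of distinct degrees.

(9) PROPOSITION: Suppose that $\mathbf M$ is graded and not taxonomic. Then there are $\exists\forall$ sentences $\varphi,\varphi'$, in a language of binary relations, such that no scientist approximately $\{\varphi,\neg\varphi\}$-solves $mod(\{\varphi\vee\varphi'\})$ on $\mathbf M$. This remains true if scientists may randomize and are told the source.

(10) COROLLARY: For graded $\mathbf M$ the following conditions are equivalent.

(a) $\mathbf M$ is taxonomic.

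(b) The conclusion of Proposition (6) holds for $\mathbf M$.

(c) In every language, for all $T$ and $\theta$, some scientist computable from $T$ approximately $\{\theta,\neg\theta\}$-solves $mod(T)$ on $\mathbf M$.

(d) In every language, for all $T$ and $\theta$, some scientist does so.

(11) COROLLARY: Let $\mathbf M$ consist of the simple random walks on a class of finite regular graphs, of arbitrary positive degrees. Then (10)a–d hold if and only if for every $\varepsilon>0$ there is $K$ with the following property. Each graph in the class, of degree $d$ say, can be cut into components of at most $Kd$ vertices by deleting at most an $\varepsilon$ fraction of its edges.

(12) EXAMPLE: Let an utterance be determined by one of $n$ speakers and one of $n$ topics. The walks that keep the speaker and change the topic at random form a taxonomic class as $n$ varies. So do those that keep the topic and change the speaker. Now let each step be of either kind, with equal probability. The resulting class fails (10)a–d.

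## 5 Concluding remarks

The results have four limitations.

(a) Sufficiency is proved for all classes of sources, but necessity only for graded ones. We do not know whether (10) holds without that assumption.

(b) The proof of (6) uses compactness and gives no explicit sample size. The machine of (7) does not announce when it has seen enough.

(c) Sources are stationary and reversible, which real discourse is not.

(d) Diagrams contain negative as well as positive information, and scientists have unlimited memory.

Within these limits, Corollary (10) bears on the thesis that human thought is computable. On a graded class of sources, if arbitrary scientists can approximately answer every first-order question, then so can machines that consult only the background theory.

## 6 Appendix: Proofs

### 6.1 Notation and a lemma on mixing

Kernels are compared entrywise. We write $G=I+p$, where $I$ is the identity kernel. Individuals and classes of measure zero are ignored when forming kernels, trees and cells.

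Let $\nu$ be a finite measure on a countable set $V$. Let $w:V^2\to[0,K]$ be symmetric, and let $0<\gamma\le1\le K$. Give the pair $(a,b)$ weight $w(a,b)\nu(a)\nu(b)$, and put $W(a,b)=w(a,b)\nu(b)$. Call $A\subseteq V$ *$\gamma$-cohesive* if for every $B\subseteq A$ the weight of $B\times(A-B)$ is at least $\gamma\nu(B)\nu(A-B)$.

(13) LEMMA:

(a) $V$ has a partition into $\gamma$-cohesive sets such that the separated pairs have weight at most $\gamma\nu(V)^2$.

(b) There are $\ell$ and $c>0$, depending only on $\gamma$ and $K$, such that if $A$ is $\gamma$-cohesive and $\gamma\le\nu(A)\le4$, then $(I+W)^\ell(a,b)\ge c\,\nu(b)$ for all $a,b\in A$.

*Proof:* For (a), maximize the sum of $(\gamma-w(a,b))\nu(a)\nu(b)$ over separated pairs. This is a continuous function on the compact space of equivalence relations. Its maximum is nonnegative, and splitting a non-cohesive class would increase it.

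For (b), let $R_0=\{a\}$. Obtain $R_{i+1}$ by adding to $R_i$ every $b\in A$ with $\sum_{r\in R_i}\nu(r)w(r,b)\ge\gamma\nu(R_i)/2$. Cohesion and $w\le K$ give
$$\nu(A-R_{i+1})\le(1-\gamma/2K)\,\nu(A-R_i).$$
In particular $\nu(R_1)\ge\gamma^2/2K$. By induction, $(I+W)^i(a,b)\ge c_i\nu(b)$ on $R_i$, where $c_i>0$ depends only on $i,\gamma,K$.

For some bounded $i$ we have $\nu(R_i)\ge\frac34\nu(A)$. So the sets grown from any $a$ and $b$ overlap in measure at least $\gamma/2$. Since $(I+W)^i(a,b)/\nu(b)$ is symmetric, $(I+W)^{2i}(a,b)\ge c_i^2\gamma\,\nu(b)/2$. ■

### 6.2 Tree samples

Fix $\pi$ and a taxonomy of depth $h$. View the taxonomy as a tree whose nodes at depth $j$ are the classes of $\mathcal P_j$, and whose leaves are individuals. Let $\mathbb Z^{\le h}$ be the tree of integer sequences of length at most $h$.

The *tree sample* $\xi$ maps the root of $\mathbb Z^{\le h}$ to $\mathbf D$. It maps each child of a node $u$, independently, to a child of $\xi(u)$ chosen in proportion to $\pi$. The restriction of $\xi$ to $\{1,\dots,n\}^h$ is denoted $\xi^n$.

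(14) LEMMA: Given $T,h,b$ and $\eta>0$, there is $n$ such that the following holds for every $\pi$, every taxonomy of depth $h$, and every $\mathcal S$. If $\mathcal S(\xi^n)$ refutes $T$ with probability at most $1/n$, then some $\mathcal U\in mod(T)$ satisfies $\Pr[\mathcal S(\xi^b)\ne\mathcal U(\xi^b)]\le\eta$.

We build $\mathcal U$ by sampling a limit object under conditions supplied by $\mathcal S$. For ordinary hypergraphs this strategy appears in [Elek & Szegedy, 2012] and [Austin & Tao, 2010], and the latter also uses auxiliary sample points as we do. Our limit is hierarchically exchangeable in a sense close to [Austin & Panchenko, 2014]. Fact (15) is a contraction argument of a standard kind [Kallenberg, 2005]. Entropy is used for regularity in [Tao, 2006].

#### 6.2.1 The limit diagram

Suppose that every $n$ has a counterexample, with structure $\mathcal S_n$. Along a subsequence, $\mathcal S_n(\xi)$ converges in distribution to a random diagram $Z$ indexed by $\mathbb Z^h$. The law of $Z$ is invariant under embeddings of $\mathbb Z^{\le h}$ into itself. Almost surely, no finite part of $Z$ refutes $T$.

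Call a node *positive* if all its entries are positive. A *shape* is a finite, nonempty set of positive nodes that is closed under prefixes. The *stem* of a leaf is its longest positive prefix. For a shape $A$, let $A^+$ be the set of leaves with stem in $A$. Let $Z_A$ be the restriction of $Z$ to $A^+$, and let $\partial Z_A=(Z_B)_{B\subsetneq A}$. Isomorphisms of shapes extend to the sets $A^+$ by leaving the entries after the stem unchanged.

(15) FACT: Given $\partial Z_A$, the diagram $Z_A$ is independent of $\mathcal G=(Z_B)_{B\not\supseteq A}$.

*Proof:* Let $g$ be a real function of $Z_A$ that depends on finitely many leaves. Choose a self-embedding $\phi$ that fixes $A$ and these leaves, and that sends every child outside $A$ of a node of $A$ to a child with nonpositive last entry. Then $\phi(B^+)\subseteq(A\cap B)^+$ for every shape $B$.

Hence the image $\mathcal G'$ of $\mathcal G$ under $\phi$ is a function of $\partial Z_A$, which is a function of $\mathcal G$. Also $(g,\mathcal G')$ has the same law as $(g,\mathcal G)$. So
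$$\|\mathbb E[g\mid\mathcal G]\|_2=\|\mathbb E[g\mid\mathcal G']\|_2\le\|\mathbb E[g\mid\partial Z_A]\|_2\le\|\mathbb E[g\mid\mathcal G]\|_2 .$$
It follows that $\mathbb E[g\mid\mathcal G]=\mathbb E[g\mid\partial Z_A]$. ■

Let $\kappa_A$ be the conditional law of $Z_A$ given $\partial Z_A$. By (15), for any shape $F$ we can generate $(Z_A)_{A\subseteq F}$ by drawing from the kernels $\kappa_A$ in order of increasing $|A|$.

(16) FACT: Almost surely, if $Z$ equates distinct positive leaves $v,v'$ with longest common prefix $u$, then it equates $v$ with some leaf of stem $u$.

*Proof:* Write $v'=uiz$, where $i$ is an integer. The events "$Z$ equates $v$ with $ui'z$", for $i'\in\{i,-1,\dots,-r\}$, are exchangeable. So the probability that only the first occurs is at most $1/(r+1)$. Let $r\to\infty$. ■

#### 6.2.2 Steering

Let $s$ be the number of nodes in $\{1,\dots,b\}^{\le h}$, and let $\tau>0$ be small. We shall choose integers $r_1\ge\dots\ge r_s$. The *size* of a leaf is the largest absolute value of an entry after its stem, or $0$ if there is none. For $|A|\le s$, the *summary* $Y_A$ is the restriction of $Z_A$ to leaves of size at most $r_{|A|}$. It takes finitely many values.

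Let $P$ be the path from the root to a positive leaf $v$. Call $Z_P$ *obscure* if, for some proper prefix $u$ of $v$, it equates $v$ with a leaf of stem $u$, but with no such leaf of size at most $r_s$. Choose $r_s$ so that this has probability at most $\tau$.

Suppose we are given a shape $F$, and a possible summary $y_A$ as *target* for each $A\subseteq F$ with $|A|\le s$. The *steered* family $(Z'_A)_{A\subseteq F}$ is generated from the kernels $\kappa_A$ as before, with one change. If $A$ has a target and $\kappa_A(y_A\mid\partial Z'_A)>0$, we condition $Z'_A$ on having summary $y_A$.

Each step has a density with respect to the unsteered one. So the steered law is absolutely continuous with respect to the law of $(Z_A)_{A\subseteq F}$, and inherits its almost sure properties. Moreover, the steered law on the subshapes of $A$ depends only on their targets, and it respects isomorphism of shapes.

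(17) FACT: The numbers $r_{s-1},\dots,r_1$ can be chosen so that the following holds for all shapes $A$ with $|A|\le s$. Let random targets $y$ be distributed as $Y=(Y_B)_{B\subseteq A}$, and steer toward $y$. Then the laws of $(Y,(Z_B)_{B\subseteq A})$ and $(y,(Z'_B)_{B\subseteq A})$ differ by at most $\tau$ in total variation.

*Proof:* The first law is carried by the set on which every target is hit. There its density with respect to the second is
$$\frac{\prod_B\kappa_B(y_B\mid\partial z_B)}{\Pr[Y=y]}.$$
So its relative entropy with respect to the second is $H(Y)-\sum_BH(Y_B\mid\partial Z_B)$. By the chain rule, this is at most
$$\sum_{B\subseteq A}\Big(H\big(Y_B\mid (Y_{B'})_{B'\subset B,\ |B'|=|B|-1}\big)-H(Y_B\mid\partial Z_B)\Big).$$

Fix $r_{|B|}$ and let $r_{|B|-1}\to\infty$. The $\sigma$-algebras generated by the displayed $Y_{B'}$ increase to the one generated by $\partial Z_B$. By martingale convergence, the term for $B$ tends to $0$. The term with $|B|=1$ is already $0$.

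Up to isomorphism there are finitely many shapes to consider. So we may choose $r_{s-1},\dots,r_1$ in turn to make every sum as small as we like. Pinsker's inequality finishes the proof. ■

#### 6.2.3 Construction of the nearby model

Take the $n$th counterexample, for $n$ large. Choose a finite subtree $F$ of its taxonomy whose individuals have $\pi$-measure at least $1-\tau$, and identify $F$ with a shape.

Let $\zeta$ be the identity on $F$. Extend it to the remaining prefixes of $F^+$ by independent random steps, as in a tree sample. Use the summaries of $\mathcal S_n(\zeta)$ as targets, and generate the steered family $Z'$.

Let $\xi$ be an independent tree sample, and let $|A|\le s$. Given that $\xi$ embeds $A$ in $F$ in a specified way, its values on $A^+$ are distributed like those of $\zeta$ on $\xi(A)^+$. So, on the event that $\xi$ embeds $A$ in $F$, the law of the targets for the subshapes of $\xi(A)$ is dominated by the law of the summaries of $\mathcal S_n(\xi)$. The latter converges to the law of $Y$. For large $n$, (17) therefore gives:

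(18) The probability that $\xi$ embeds $A$ in $F$ and the target for $\xi(A)$ is missed is at most $2\tau$.

Call an individual of $F$ *good* if the steered diagram of its path hits its target and is not obscure. Since $\xi$ is always injective on a path, the same argument shows that the good individuals have expected measure at least $1-4\tau$.

On $\{1,\dots,b\}^{\le h}$ the map $\xi$ need not be injective. For a subtree $A'$ of $F$, let $q(A')$ be the product, over its non-root nodes, of the probability of stepping to that node from its parent. This is the probability that $\xi$ restricts to a given isomorphism of a shape onto $A'$. The image of $\{1,\dots,b\}^{\le h}$ equals $A'$ with probability at most $s^sq(A')$, since each node of $A'$ must be reached at least once. Summing (18) over isomorphism types, we obtain:

(19) The probability that this image lies in $F$ and its target is missed is $O(\tau)$, with a constant depending only on $s$.

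Almost surely, every $Z'_A$ is a restriction of $Z'_F$, no finite part of $Z'_F$ refutes $T$, and (16) holds for $Z'_F$.

We claim that $Z'_F$ equates no two good individuals $x\ne x'$. Otherwise, by (16) and non-obscurity, it equates both with a leaf $v$ of size at most $r_s$ whose stem is their longest common prefix. This leaf occurs in the summaries of both paths, and both targets are hit. So $x=\zeta(v)=x'$, a contradiction.

Thus the diagram that $Z'_F$ assigns to the finitely many good individuals is realized by distinct elements in a member of $mod(T)$. Permuting $\mathbf D$, we obtain $\mathcal U\in mod(T)$ in which the good individuals themselves realize it.

Now $\mathcal U(\xi^b)=\mathcal S_n(\xi^b)$ whenever all entries of $\xi^b$ are good and the target in (19) is hit. So the expectation of $\Pr[\mathcal U(\xi^b)\ne\mathcal S_n(\xi^b)]$ is $O(\tau)$. For small $\tau$, some outcome contradicts the choice of $\mathcal S_n$. This proves (14). ■

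### 6.3 Proof of Proposition (6)

Given a taxonomy, let $E_j$ be the kernel that resamples an individual from $\pi$ conditioned on its $\mathcal P_j$-class. We first arrange that these kernels and the source dominate one another.

(20) FACT: Let $\mathbf M$ be taxonomic and let $\delta>0$. There are $h,\ell$ and $C\ge1$ such that every $\mu\in\mathbf M$ has a taxonomy of depth $h$ satisfying:

(a) $p\le C\sum_{j\le h}E_j$, outside a set of pairs of $\mu$-measure at most $\delta$;

(b) $E_j\le C\,G^\ell$ for $1\le j\le h$.

*Proof:* Start with a taxonomy $(\mathcal P_j)$ of depth $h=K$ that $K$-explains all pairs outside measure $\delta/2$. Put $\gamma=\delta/(2K(K+1))$, where we may assume $\delta\le1$. We define refinements $\mathcal P'_j$ from the bottom up, keeping $\mathcal P_h$ and $\mathcal P_0$. The kernels $E_j$ refer to the new taxonomy.

Suppose that $\mathcal P'_{j+1}$ is defined, $j\ge1$, and $B\in\mathcal P_j$. Let $\mu_B$ be the restriction of $\mu$ to the explained pairs in $B$ that $\mathcal P_{j+1}$ separates. On the set of $\mathcal P'_{j+1}$-classes within $B$, put
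$$\nu(a)=\frac{\pi(a)}{\pi(B)},\qquad w(a,b)=\frac{\pi(B)\,\mu_B(a\times b)}{\pi(a)\pi(b)}\le K .$$
Apply (13)a, and break every part of $\nu$-measure below $\gamma$ into its members. The unions of the resulting parts are the $\mathcal P'_j$-classes within $B$.

The pairs thus separated have $\mu_B$-measure at most $(K+1)\gamma\,\pi(B)$. The total over all $B$ and $j$ is at most $\delta/2$. Every other explained pair satisfies $p\le KE_j$ for some $j$. This gives (a).

For (b), note that $W(a,b)=\mu_B(a\times b)/\pi(a)$ is at most the probability that $E_{j+1}p$ leads from $a$ into $b$. So (13)b gives
$$E_j\le C'(E_{j+1}GE_{j+1})^{\ell'}$$
with $C',\ell'$ depending only on $\gamma,K$. The inequality also holds on the parts that were broken up, where $E_j=E_{j+1}$. Since $E_h=I$, downward induction gives (b). ■

Now let $T,k,\varepsilon$ be given, and apply (20) with $\delta=\varepsilon/2k^2$.

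List the entries of $X^k$ row by row. Outside an event of probability $\varepsilon/2$, no step uses an exceptional pair of (20)a. Off that event, the law of the list is at most $C^{k^2}$ times the sum of the laws of the chains with initial law $\pi$ and successive kernels $E_{j_1},E_{j_2},\dots$. Here the sum is over all sequences of levels, and $E_0$ accounts for the start of a row.

Each such chain is distributed as a subfamily of $\xi^{k^2}$. To see this, begin at the leaf $(1,\dots,1)$. At step $i$, keep the first $j_i$ entries and replace the others by $i+1$. Hence for all $\mathcal U$,
$$\Pr[\mathcal S(X^k)\ne\mathcal U(X^k)]\le\frac\varepsilon2+(C(h+1))^{k^2}\Pr[\mathcal S(\xi^{k^2})\ne\mathcal U(\xi^{k^2})].$$
By (14) there is thus $n$, independent of $\mu$ and $\mathcal S$, such that if $T$ is not $(k,\varepsilon)$-true then $\mathcal S(\xi^n)$ refutes $T$ with probability above $1/n$.

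Conversely, list $\xi^n$ lexicographically. This is a Markov chain whose kernels are $E_j$, where $j$ is the length of the common prefix of consecutive leaves. Use (20)b when $j\ge1$, and begin a new row when $j=0$. Since $2^{-\ell}G^\ell$ is a mixture of $p^0,\dots,p^\ell$, with $N=\ell n^h+n$ we get
$$\Pr[\mathcal S(\xi^n)\text{ refutes }T]\le(2^\ell C)^{n^h}\Pr[\mathcal S(X^N)\text{ refutes }T].$$
So when (6)a fails, the last probability has a uniform positive lower bound. A large enough sample contains as many independent copies of $X^N$ as we wish, and (6)b follows. ■

### 6.4 Proof of Proposition (7)

On input $\mathcal S(X^n)$, the machine enumerates $\Theta=\{\theta_0,\theta_1,\dots\}$ for $n$ steps. It also enumerates, for $n$ steps, the consequences of $T$ together with the axioms of infinity. It discards $\theta_i$ if it finds
$$\theta_i\to\neg\exists\bar v\,\textstyle\bigwedge\mathcal S(X^{n'})$$
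among them, for some $n'\le n$. It conjectures the first undiscarded sentence, or a tautology if there is none.

By the completeness and Löwenheim–Skolem theorems, the displayed sentence is a consequence just in case $\mathcal S(X^{n'})$ refutes $T\cup\{\theta_i\}$. In particular, a true hypothesis is never discarded.

By compactness, some $\{\theta_0,\dots,\theta_q\}$ covers $T$. Apply (6) to each $T\cup\{\theta_i\}$, $i\le q$, with error $\varepsilon/(q+1)$. Let $n'$ be the largest resulting sample size. With probability at least $1-\varepsilon$, $\mathcal S(X^{n'})$ refutes each of these theories that is not $(k,\varepsilon)$-true.

Only finitely many diagrams of that size exist. So there is a stage $n_0\ge n'$, independent of $\mu$ and $\mathcal S$, by which $\theta_0,\dots,\theta_q$ and all the corresponding refutations have been enumerated. From that stage on, the conjectures satisfy (3)a,b. ■

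### 6.5 Proof of Proposition (9)

We hide a constraint problem in the data, in one of two ways. The first uses linear equations on an expanding graph, following the idea of [Bogdanov *et al.*, 2002]. The second uses parities that cancel on all observed cycles, as in the bipartiteness lower bound of [Goldreich & Ron, 2002]. The work lies in showing that every graded, non-taxonomic class admits one of the two.

#### 6.5.1 Deceptive classes

An *instance* over a finite alphabet $\Sigma$ specifies, for each pair $(x,y)$ of individuals, a set of forbidden pairs of letters. An assignment $u:\mathbf D\to\Sigma$ *violates* $(x,y)$ if $(u(x),u(y))$ is forbidden. The instance is *$(k,\varepsilon)$-unsatisfiable* if, for every $u$, two entries of $X^k$ (possibly the same) form a violated pair with probability above $\varepsilon$. We note that

(21) $\displaystyle\sum_{(x,y)\text{ violated}}\pi(x)G^a(x,y)\le2^a\Pr[X^{a+1}\text{ contains a violated pair}].$

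Call $\mathbf M$ *deceptive* if there are $\Sigma,k$ and $\varepsilon>0$ with the following property. For all $N$ and $\tau>0$ there are $\mu\in\mathbf M$ and random instances $J_0,J_1$, independent of the sample, such that:

- $J_0$ is always satisfiable;
- $J_1$ is $(k,\varepsilon)$-unsatisfiable with probability at least $1-\tau$;
- with probability at least $1-\tau$ over $X^N$, the restrictions of $J_0$ and $J_1$ to its entries have the same law.

(22) FACT: The conclusion of (9) holds for every deceptive class.

*Proof:* Let $F_{ab}(x,y)$ express that $(a,b)$ is forbidden at $(x,y)$. Let $\varphi$ be
$$\exists z\,\forall x\,\forall y\ \Big(\bigvee_aA_a(z,x)\ \wedge\ \bigwedge_{a,b}\neg\big(F_{ab}(x,y)\wedge A_a(z,x)\wedge A_b(z,y)\big)\Big).$$
If the $F_{ab}$ describe a $(k,\varepsilon)$-unsatisfiable instance, then $\varphi$ is not $(k,\varepsilon)$-true. Indeed, any model of $\varphi$ supplies an assignment, and it differs from the given structure at every violated pair. Let $\varphi'$ be a copy of $\varphi$ in a disjoint vocabulary.

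Let $\mathcal S$ describe $J_0$ in the first vocabulary and an independent $J_1$ in the second. Code a solution of $J_0$ by the relations $A_a(z,\cdot)$ at one individual $z$ with $\pi(z)\le\tau/N^2$. Leave the $A_a$ and their copies otherwise empty. Define $\mathcal S'$ by exchanging the vocabularies.

Both structures satisfy $\varphi\vee\varphi'$. With probability at least $1-\tau$, only $\varphi$ is an acceptable answer in $\mathcal S$. Likewise only $\neg\varphi$ is acceptable in $\mathcal S'$. But the laws of $\mathcal S(X^N)$ and $\mathcal S'(X^N)$ differ by at most $2\tau$. So on some fixed structure, any scientist errs at stage $N$ with probability at least $\frac12-2\tau$. Since $N$ and $\tau$ are arbitrary, (3) fails. ■

#### 6.5.2 The critical scale

Let $\mathbf M$ be graded and not taxonomic. Choose $\mu_n\in\mathbf M$ violating (4) for one fixed $\varepsilon$ and for $K=n$. Pass to a subsequence with numbers $t^1_n,\dots,t^g_n$ and a constant $C\ge1$ such that $t^i_n/t^{i+1}_n\to0$, and such that every scale of a pair of distinct individuals lies in some $[t^i_n/C,\,t^i_n]$. We call $i$ the *grade* of the pair.

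Call a partition *$(K,\delta)$-adequate for $i$* if its non-singleton classes have $\pi$-measure at most $Kt^i_n$, and the pairs of grade at most $i$ that it separates have $\mu_n$-measure at most $\delta$. Call $i$ *tame* if for every $\delta>0$ there is $K$ such that such partitions exist for all large $n$.

Not every grade is tame. For otherwise, take adequate partitions, and form for each $i$ the common refinement of those for $i,\dots,g$. This yields a taxonomy of depth $g+1$ that $KC$-explains all pairs outside measure $g\delta$.

Let $i$ be the least grade that is not tame, and write $t=t^i_n$. After passing to a subsequence and reindexing, there is $\delta_0>0$ such that:

(23) No partition is $(n,\delta_0)$-adequate for $i$ under $\mu_n$.

In particular $t<1/n$. Put $m=\pi/t$, and call $m$-measure *mass*.

Since $i-1$ is tame and $t^{i-1}_n/t\to0$, we can partition $\mathbf D$ into *blocks* with two properties. Non-singleton blocks have mass $o(1)$, uniformly. The pairs of grade below $i$ that join different blocks, called *stray*, have $\mu_n$-measure $o(1)$. If $i=1$, the blocks are singletons.

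A *link* is a pair of grade $i$ that joins different blocks. Let $lk(x)$ be the set of individuals linked to $x$. Dropping finitely many $n$, we have:

(24) Every non-stray pair joining different blocks has $p(x,y)\le C\,m(y)$. Every link has $p(x,y)\ge m(y)$. Hence $m(lk(x))\le1$, and every linked individual has mass at most $1$.

For a set $H$ of links, put $\|H\|=\sum_{(x,y)\in H}m(x)m(y)$. By (24), $\|H\|\le1/t$.

Let $R$ be the reversible Markov kernel that agrees with $p$ on links and on distinct individuals in the same block, and that otherwise stays put. Let $L$ be its restriction to pairs in the same block. Then $p\le L$ on such pairs, $L\le G$, and $m(x)L^a(x,y)$ is symmetric.

#### 6.5.3 Cells

Let $j\ge16$ and $\gamma=1/j$. A *cell* is a set $V$ of mass at most $4$, together with a symmetric set $H$ of links within $V$, such that $\|H\|\ge\gamma$ and $V$ is $\gamma$-cohesive for $\nu=m$ and $w=1_H$. Thus $m(V)\ge\sqrt\gamma$. We refer to a cell by its set $V$, although different cells may share individuals.

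Fix a maximal family of cells with disjoint link sets. It has at most $j/t$ members. Links in none of them are called *loose*.

(25) FACT:

(a) Every individual lies in at most $8j^2$ cells.

(b) The set $H$ of loose links within any set of mass at most $4$ has $\|H\|<8\sqrt\gamma$.

*Proof:* If $x$ lies in the cell $(V,H)$, then $\gamma\le\|H\|\le8\,m(V-\{x\})$. By cohesion, the $H$-neighbors of $x$ have mass at least $\gamma^2/8$. Now (a) follows from (24).

If (b) fails, apply (13)a to the set in question. The separated links have weight at most $16\gamma\le4\sqrt\gamma$. So some part $V$ contains loose links of weight at least $\sqrt\gamma\,m(V)$. This weight is at most $m(V)^2$, so $m(V)\ge\sqrt\gamma$ and the weight is at least $\gamma$. Then $V$ is a further cell, contradicting maximality. ■

Define a graph $\Gamma_{n,j}$ on the cells by joining distinct cells $V,V'$ when
$$\sum_{x\in V}m(x)L^a(x,V')\ge j^{-5}\quad\text{for some } 0\le a\le j .$$
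By (25)a, its degrees are at most some $d$ that depends only on $j$. Call the graph *$K$-breakable* if deleting at most $1/(jt)$ edges leaves components of at most $K$ cells.

#### 6.5.4 First case: the cells expand

Suppose that for some $j$ and every $K$, there are arbitrarily large $n$ for which $\Gamma_{n,j}$ is not $K$-breakable. Fix this $j$, and take such a graph with $K$ large. Constants in this subsection do not depend on $K$ or $n$.

Repeatedly remove a nonempty set $Y$ of at most $K$ cells that has at most $|Y|/2j^2$ edges to the remaining cells. This cuts at most $1/(2jt)$ edges in all. So the final graph $\Gamma$ has more than $1/(2jt)$ edges, and its number of cells satisfies $|\Gamma|\ge1/(djt)$. Also $|\Gamma|>K$, since otherwise all of $\Gamma$ could be removed.

In $\Gamma$, adding its neighbors enlarges any set of at most $K$ cells by a factor of at least $1+1/(2j^2d)$. So there is a constant $\rho$ such that, whenever $|Y|\le K/4$, the balls of radius $\rho$ around the members of $Y$ cover at least $4|Y|$ cells. Let the constant $\Delta$ bound the size of these balls, and fix a prime $q\ge5\Delta^4$.

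*The equations.* Give each cell one variable over $\mathbb F_q$, and three independent, uniformly random linear forms in the variables of its ball. Call $Y$ *dependent* if some combination of its forms vanishes while using a form from each of its cells. For $|Y|\le K/4$, this has probability at most $q^{3|Y|}q^{-4|Y|}$.

Call $Y$ *connected* if it is connected under overlap of balls. A given cell lies in at most $\Delta^{4r}$ connected sets of size $r$. So it lies in a connected dependent set of size at most $K/4$ with probability at most $\sum_{r\ge1}5^{-r}=1/4$.

Fix forms for which at most a quarter of the cells lie in such sets, and call the other cells *retained*. A minimal dependent set is connected. Hence the forms of any $K/4$ or fewer retained cells are linearly independent.

*The instances.* Set each form of a retained cell equal to a constant. For $J_0$, the constants are the values of the forms at a uniformly random point. For $J_1$, they are independent and uniform.

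A letter assigned to $x$ proposes, for each cell containing $x$, values for the variables in that cell's ball. By (25)a, one fixed alphabet suffices. Suppose that $V$ is retained, $V'$ is in its ball, $x\in V$ and $y\in V'$. We then require that the proposal of $x$ for $V$ satisfy the equations of $V$. We also require that it agree, about the variable of $V'$, with the proposal of $y$ for $V'$.

Clearly $J_0$ is satisfiable. The restriction of either instance to $N^2$ individuals involves the constants of at most $8j^2N^2$ cells. For $K\ge32j^2N^2$, these are uniform in both instances.

*Unsatisfiability.* In $J_1$, the probability that some point satisfies the equations of at least $|\Gamma|/2$ retained cells is at most
$$q^{|\Gamma|}\,2^{|\Gamma|}\,q^{-3|\Gamma|/2}\le(2/\sqrt q)^K .$$
This tends to $0$. Suppose that no such point exists.

By (13)b and (24), $G^\ell(x,y)\ge c\,m(y)$ for $x,y$ in one cell. If they lie in adjacent cells, then $G^\ell L^aG^\ell(x,y)\ge c^2j^{-5}m(y)$ for some $a\le j$. Composing along paths, and using $m(V)\ge\sqrt\gamma$, we find constants $a'$ and $c'>0$ such that $G^{a'}(x,y)\ge c'm(y)$ for all constrained pairs.

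Let an assignment be given, and let $e$ be the probability that $X^{a'+1}$ contains a violated pair. In each cell choose $x_V,y_V$ independently, in proportion to mass. By (21) and (25)a, the expected number of pairs $(V,V')$ as above with $(x_V,y_{V'})$ violated is $O(e/t)=O(e|\Gamma|)$.

If $e$ were below a suitable constant, some choice would produce fewer than $|\Gamma|/4$ such pairs. Give the variable of each $V'$ the value proposed for it by $y_{V'}$. This would satisfy the equations of at least $|\Gamma|/2$ retained cells, which is impossible. So $e$ is bounded below, and $\mathbf M$ is deceptive.

#### 6.5.5 Second case: the cells break apart

Suppose now that for every $j$ there is $K_j$ such that $\Gamma_{n,j}$ is $K_j$-breakable for all large $n$. Put $\lambda=j^{-1/4}$. Choose such an $n=n_j\ge jK_j$ so large that non-singleton blocks have mass at most $\lambda$, and fix a set of deleted edges. Limits are now taken as $j\to\infty$. Call a block *light* if its mass is at most $\lambda$, and *heavy* otherwise. Heavy blocks are singletons.

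After passing to a subsequence, one of the following holds. In each we define a colored set $\mathcal E$ of links.

(α) The loose links satisfy $t\|\text{loose}\|\ge c$ for a constant $c>0$. Then $\mathcal E$ consists of the loose links, each colored by the unordered pair of blocks that it joins.

(β) $t\|\text{loose}\|\to0$. Then $\mathcal E$ consists of the links in cells, each colored by the component of its cell after the deletion.

A *passage* of length $a$ is a pair $(x,x')$ in one block, with weight $m(x)L^a(x,x')$. A *chain* is a sequence of passages $(x_1,x'_1),\dots,(x_r,x'_r)$ in which every $(x'_i,x_{i+1})$ belongs to $\mathcal E$. Its weight is $t$ times the product of the weights of its passages. By (24), the chains with given passage lengths have total weight at most $1$.

A chain is a *mixed circuit* if $(x'_r,x_1)$ also belongs to $\mathcal E$ and differs in color from $(x'_1,x_2)$.

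(26) FACT: For fixed $r\ge2$ and fixed passage lengths, the mixed circuits have weight $o(1)$.

*Proof:* Assume (α). For $r=2$ there are no mixed circuits, since both links join the same two blocks. For $r\ge3$, fix passages $3,\dots,r$ and sum over $x_1\in lk(x'_r)$ and $x'_2\in lk(x_3)$. What remains is at most
$$\sum_{(x'_1,x_2)\in\mathcal E}f(x'_1)f'(x_2),$$
where $0\le f,f'\le m$ and each of $f,f'$ has total at most $1$.

It suffices to bound finite partial sums. Move $f$ greedily onto the individuals with the largest coefficients. Since linked individuals have mass at most $1$, we can thereby replace $f$ by the restriction of $m$ to a set of mass at most $2$, without decreasing the sum. Do the same for $f'$. By (25)b, the sum is at most $8\sqrt\gamma$.

Assume (β). Let $V,V'$ be the cells of the links $(x'_r,x_1)$ and $(x'_1,x_2)$. They are either nonadjacent or joined by a deleted edge.

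For the first alternative, fix passages $2,\dots,r$. There are at most $64j^4$ choices of $V\ni x'_r$ and $V'\ni x_2$. For large $j$, each contributes less than $j^{-5}$. The total is at most $64/j$.

For the second, there are at most $2/(jt)$ choices of $(V,V')$. The chains with $x_1\in V$ have weight at most $4t$. The total is at most $8/j$. ■

An *$a$-switch* is a sequence $(z,x,x',z')$ in which $x,x'$ share a block and $(z,x),(x',z')$ are members of $\mathcal E$ with different colors. Its weight is $t\,m(z)m(x)L^a(x,x')m(z')$. It is *light* if the block of $x$ is.

(27) FACT: For some fixed $a$, the weight of the light $a$-switches is bounded away from $0$ along a subsequence.

*Proof:* Assume (α), and take $a=0$. By Cauchy–Schwarz, the sequences $(z,x,x,z')$ with both links loose have weight at least $c^2$.

If $x$ is heavy, then (25)b, applied to $\{x\}\cup lk(x)$, shows that its loose neighbors have mass at most $8\sqrt\gamma/\lambda=8\lambda$. So the sequences with $x$ or $z$ heavy have weight at most $16\lambda$. Those with $z,z'$ in one light block have weight at most $\lambda$. The rest are light switches.

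Assume (β). In a switch that is not light, $x=x'$ has mass above $j^{-5}$ and lies in both cells. These cells are then joined by a deleted edge, so such switches have weight at most $8/j$. Hence, if the Fact fails, the $a$-switches have weight $o(1)$ for every $a$. We derive a contradiction to (23).

Run the two-sided stationary chain $(x_i)$ with kernel $R$. In any fixed time interval it crosses a loose link with probability $o(1)$. Let $e(s)$ be the probability that $s$ consecutive steps avoid $\mathcal E$. Fix an integer $B>13/\delta_0$, and choose $s\in\{1,2,4,\dots,2^{B-1}\}$ with $e(s)-e(2s)\le1/B$.

The *forward label* at a given time is the color of the first member of $\mathcal E$ crossed in the next $s$ steps. If there is none, the label is the present block. Define the *backward label* symmetrically. Given $x_0$, the two labels at time $0$ are independent and identically distributed.

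Exactly one of them is a color with probability $2(e(s)-e(2s))$. They are different colors only if a loose link or an $a$-switch with $a<2s$ occurs, which by (24) has probability $o(1)$. So they differ with probability at most $2/B+o(1)$.

Let $\Lambda(x)$ be the label that has conditional probability above $1/2$ given $x_0=x$. If there is none, give $x$ a label of its own. Each of the two random labels then differs from $\Lambda(x_0)$ with probability at most $4/B+o(1)$.

If $(x_0,x_1)\in\mathcal E$, the forward label at time $0$ is the backward label at time $1$. If $x_0,x_1$ share a block, their forward labels agree unless $\mathcal E$ is first crossed at step $s+1$. That has probability $e(s)-e(s+1)\le1/B$. Therefore
$$\Pr[\Lambda(x_0)\ne\Lambda(x_1)]\le13/B+o(1).$$
Every non-stray pair of grade at most $i$ has the same probability under this chain as under $\mu_n$. So for large $j$, the partition given by $\Lambda$ separates pairs of grade at most $i$ of measure below $\delta_0$.

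A class labeled by a block lies within that block. The links of one color have $\mu_n$-measure at most $16CK_jt$, so a class labeled by a color has $\pi$-measure at most $32sCK_jt$. For large $j$ this is at most $n_jt$. The partition is thus $(n_j,\delta_0)$-adequate, contradicting (23). ■

*The instances.* Let $\Sigma=\mathbb F_2$, and write $[x]$ for the block of $x$. Choose independent uniform bits $g(x)$ for individuals, and $\sigma(b,Q)$ for blocks $b$ and colors $Q$.

Instance $J_0$ requires $u(x)+u(y)=g(x)+g(y)$ whenever $[x]=[y]$ or $(x,y)\in\mathcal E$. It is satisfied by $g$. Instance $J_1$ is the same, except that $\sigma([x],Q)+\sigma([y],Q)$ is added to the right side for each link of color $Q$.

*Indistinguishability.* Form a multigraph on the blocks met by $X^N$, with an edge for each link of $\mathcal E$ between its entries. Suppose that every cycle has a single color. Then the added terms sum to zero around every cycle. So they have the form $f([x])+f([y])$ for some $f$, and can be absorbed into $g$. The two restricted instances then have the same law.

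We show that a cycle with two colors has probability $o(1)$. List $X^N$ row by row, and call a step a *jump* if it changes block or starts a row. A non-stray jump lands on $y$ with conditional probability at most $Cm(y)$. So with probability $1-o(1)$, no step is stray and no jump lands in a non-singleton block already visited.

On this event, a cycle with two colors yields a mixed circuit whose passages are traversed, in one direction or the other, in disjoint time intervals. There are no jumps within these intervals, and there is a jump between any two of them. For a singleton block we use an interval of length $0$.

Fix the intervals. The earliest begins at $y$ with probability $t\,m(y)$. Each later one is reached without stray steps and begins at $y$ with conditional probability at most $N^2Cm(y)$. To see this, sum over the time of the first jump after the preceding interval, and note that subsequent steps preserve $m$. Within an interval, $p\le L$.

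Passage weights are symmetric. So the probability in question is at most $(N^2C)^{r-1}$ times the weight of the mixed circuits with these passage lengths. There are boundedly many choices of intervals, and (26) applies.

*Unsatisfiability.* Take $a$ from (27), and let $\omega$ be the weight of the light $a$-switches. Given an assignment $u$, put $f=u+g$. Give a light switch with colors $Q,Q'$ the sign
$$(-1)^{f(z)+f(z')+\sigma([z],Q)+\sigma([x],Q)+\sigma([x],Q')+\sigma([z'],Q')}.$$
If the sign is negative, one of the pairs $(z,x)$, $(x,x')$, $(x',z')$ is violated in $J_1$. Let $\beta(f)$ be the sum of the signed weights.

(28) FACT: $\mathbb E_\sigma\sup_f|\beta(f)|=O(\sqrt\lambda)$.

*Proof:* We reduce the number of relevant assignments by sampling, a device familiar from [Goldreich *et al.*, 1998]. Draw $r=\lceil1/t\rceil$ *landmarks* $z_1,\dots,z_r$ independently from $\pi$. Let
$$\hat\beta(f)=\frac1{t\,r(r-1)}\sum_{i\ne i'}\ \sum_{x,x'}\pm\,m(x)L^a(x,x'),$$
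where the inner sum is over light switches $(z_i,x,x',z_{i'})$, with their signs. The expectation of $\hat\beta(f)$ over the landmarks is $\beta(f)$. So it suffices to bound $\mathbb E\sup_f|\hat\beta(f)|$.

For a light block $b$, let $\omega_b$ be the sum of the absolute values of the terms with $x\in b$. The leading factor is at most $2t$. The number of landmarks in any $lk(x)$ is binomial with mean at most $2$, and so has bounded fourth moment. Hence $\|\omega_b\|_2=O(t\,m(b))=O(\pi(b))$.

Block $b$ contains a landmark with probability at most $r\pi(b)\le2\lambda$. By Cauchy–Schwarz, the light blocks containing landmarks contribute $O(\sqrt\lambda)$ in expectation.

Now condition on the landmarks, and on the bits $\sigma$ of the blocks that contain them. Only the values of $f$ on the landmarks matter, which leaves at most $2^r$ possibilities. For each of these, the contributions of the other light blocks are independent and bounded by $\omega_b$. They have mean zero because $Q\ne Q'$. By Hoeffding's inequality, the expected maximum of the absolute sums is $O\big((r\sum_b\omega_b^2)^{1/2}\big)$. Finally,
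$$\mathbb E\Big[r\sum_b\omega_b^2\Big]=O\Big(r\sum_{b\text{ light}}\pi(b)^2\Big)=O(\lambda).\qquad■$$

So with probability $1-o(1)$, every assignment gives negative sign to switches of weight at least $\omega/4$. By (21) and (24), this weight is at most $2+2^a$ times the probability that $X^{a+2}$ contains a violated pair. Since $\omega$ is bounded away from $0$, $\mathbf M$ is deceptive in this case too. Proposition (9) now follows from (22). ■

### 6.6 Proofs of the corollaries and examples

**Corollary (10).** Proposition (6) gives (a)⇒(b). The proof of (7) uses only the conclusion of (6), so (b)⇒(c). The step (c)⇒(d) is trivial, and (d)⇒(a) is Proposition (9). ■

**Corollary (11).** In a $d$-regular graph on $v$ vertices, every edge has scale $d/v$. So the class is graded. A $K$-explained edge lies in a class of at most $Kd$ vertices, and the maximal such classes are disjoint. Conversely, components of that size, placed between $\{\mathbf D\}$ and the singletons, $K$-explain every edge within them. ■

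**Example (5).** In (a) use depth $1$, and in (b) use the given taxonomy. In both, $p(x,y)\le\pi(y)/\pi(x\wedge y)$, so every pair is $1$-explained.

For (c) we use the following result [Dvořák & Sereni, 2020, Lemma 5 and Corollary 32]. For every $\delta>0$ there is $h$ such that, from any finite planar graph with vertex distribution $\pi$, one can delete vertices of measure at most $\delta$ and leave a graph of treedepth at most $h$. That is, the remaining vertices form a rooted forest with at most $h$ levels in which every edge of the graph joins an ancestor to a descendant.

Let $B(x)$ consist of $x$ and its descendants. Let $\mathcal P_j$ consist of the sets $B(x)$ for $x$ on the $j$th level, together with singletons. For an edge from ancestor $x$ to descendant $y$, we have $x\wedge y=B(x)$ and $sc(x,y)\ge\pi(x)$. So the edge is $K$-explained unless $\pi(x)<\pi(B(x))/K$. Such $x$ have total measure at most $h/K$. The unexplained pairs therefore have measure at most $2\delta+2h/K$. ■

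**Example (12).** The first two classes are walks on disjoint unions of cliques, so (11) applies. The third consists of walks of degree $2n-2$ on an $n\times n$ grid in which points are adjacent if they share a row or column.

Let $A$ have at most $2Kn$ points. At most $8K$ rows and $8K$ columns contain $n/4$ or more points of $A$. So at most $64K^2$ points of $A$ lie in both such a row and such a column, and there are none unless $|A|\ge n/4$. Every other point of $A$ has at most $5n/4$ neighbors in $A$. Hence a partition into such sets retains at most a fraction $5/8+o(1)$ of the edges, and the condition of (11) fails. ■
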